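\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bT}{\overline{\Theta}}
\newcommand{\bX}{\overline{X}}
\newcommand{\bY}{\overline{Y}}

\title{\Large\bf Uniform Doubly Exponential Convergence of a Proximal Point Dual Newton Algorithm for Joint Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal point dual Newton algorithm (PPDNA) of Zhang, Zhang, Sun and Toh for the group graphical Lasso is known to converge superlinearly. That guarantee starts at an unspecified iteration and does not count the inner Newton steps. We modify the penalty rule, the proximal center and the stopping test, and prove a doubly exponential error bound that holds from the start and contains no constant depending on the data. The result covers every closed convex semialgebraic regularizer. All outer iterations solve a single linear system, apart from a number of exceptions bounded in terms of the regularizer alone. For the group graphical Lasso with $K$ graphs on $p$ variables, the primal-dual error after $t$ iterations is at most $2^{-2^{t-(K+1)p(p-1)}}$, and accuracy $\epsilon$ requires $\log_2\log_2(1/\epsilon)$ Newton systems plus a polynomial term independent of $\epsilon$. Neither strict complementarity nor a distance to degeneracy enters. The main tool is a uniform version of the theorem that semialgebraic Lipschitz mappings are semismooth.
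\end{abstract}

\noindent{\small{\bf Keywords.} Group Graphical Lasso, Proximal Point Algorithm, Semismooth Newton Method, Semialgebraic Function, Uniform Convergence Rate}

\noindent{\small{\bf AMS Subject Classification.} 90C25, 90C31, 49M15, 14P10.}

\section{Introduction}

Let $S^{(1)},\dots,S^{(K)}$ be sample covariance matrices of order $p\ge2$. A joint graphical model estimates the corresponding precision matrices by solving
\begin{equation}\label{model}
\min_{\Theta}\ f(\Theta)+\cP(\Theta),\qquad
f(\Theta):=\sum_{k=1}^K\Big(-\log\det\Theta^{(k)}+\langle S^{(k)},\Theta^{(k)}\rangle\Big),
\end{equation}
where $\cP$ is a proper closed convex function. The leading example is the group graphical Lasso (GGL) regularizer of Danaher, Wang and Witten \cite{DWW},
\begin{equation}\label{ggl}
\cP(\Theta)=\sum_{i\ne j}\big(\lambda_1\|\Theta_{[ij]}\|_1+\lambda_2\|\Theta_{[ij]}\|\big),\qquad\lambda_1,\lambda_2>0,
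\end{equation}
in which $\Theta_{[ij]}\in\mathbb{R}^K$ collects the $(i,j)$ entries of the $K$ matrices.

Zhang, Zhang, Sun and Toh \cite{ZZST} solve the GGL model by the proximal point algorithm (PPA) \cite{Roc}, with a semismooth Newton method applied to the dual of each subproblem. They call this combination the PPDNA. Their main result \cite[Theorem 4.1]{ZZST} states that, after some iteration $\bar t$, the error contracts by a factor that tends to zero if the penalty parameter $\sigma_t$ tends to infinity. The analysis extends to convex positively homogeneous regularizers. It bounds neither $\bar t$ nor the number of Newton steps spent on the subproblems, whose conditioning deteriorates as $\sigma_t$ grows.

Later work gives faster or more general local rates. Deng \cite{Deng} combines Newton trial steps with proximal point steps, in the tradition of Fukushima and Qi \cite{FQ}, and proves local quadratic convergence for group and sparse group Lasso regression under a rank condition. Alphonse, Dvurechensky and Sirotenko \cite{ADS} obtain global rates together with asymptotic superlinear convergence for a regularized semismooth Newton method. Lee and Wright \cite{LW} prove local superlinear convergence of proximal Newton methods at degenerate solutions.

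The local theory of semismooth Newton methods \cite{QS} applies in a neighborhood where the linearization error is small, and this neighborhood is not uniform even over compact sets of data. For example, take soft thresholding at level $\lambda_1$, with $\bar y=\lambda_1-\mu$ and $y=\lambda_1+\mu$. The linearization at $y$ misses the value at $\bar y$ by $|y-\bar y|/2$, however small $\mu>0$ is. A similar margin, the radius of active set stability, appears in the nonasymptotic identification bounds of \cite{DILY}.

Bounds free of such margins are known for other methods. Interior point methods need $O(\sqrt{Kp^2}\log(1/\epsilon))$ Newton systems for the GGL model, up to logarithms of the data \cite{Ren01}. Proximal Newton methods for self-concordant losses have a $\log\log(1/\epsilon)$ iteration bound \cite{TKC}, but each iteration is itself a nonsmooth optimization problem. Renegar \cite{Ren92} attains a $\log\log(1/\epsilon)$ dependence for general real algebraic formulae by algebraic methods, at a cost exponential in the number of variables.

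The aim of this paper is a doubly exponential rate for a PPDNA that is uniform in the data and accounts for every Newton system. We change the algorithm of \cite{ZZST} in three ways. The proximal center is recomputed at each iteration. One unit Newton step with a penalty equal to the reciprocal residual is tried first, and a fixed penalty is used if it fails. Finally, subproblems are stopped by a residual test. Let $e_t$ denote the primal-dual error at iteration $t$. Let $\chi$ be the size parameter defined in section~\ref{sec:pre}; for the GGL model it is polynomially bounded in $K$, $p$, the weights, the sample variances, and the reciprocals of the weights and variances. Our contributions are as follows.

\begin{itemize}
\item[1.] For every closed convex semialgebraic $\cP$, homogeneous or not, there is an integer $L$ depending only on $\cP$ such that
$$e_t\le 2^{-2^{\lfloor(t-2)/L\rfloor}}\qquad(t\ge2)$$
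for all data. All but $L+1$ iterations solve one Newton system, and the others solve $\chi^{O(1)}$ systems each (Theorem~\ref{th:general}).

\item[2.] For the GGL model, with $m:=(K+1)p(p-1)/2$, we prove that
$$e_t\le2^{-2^{t-2m}}\qquad(t\ge1).$$
Accuracy $\epsilon$ takes $\chi^{O(1)}+\log_2\log_2(1/\epsilon)$ Newton systems in total (Theorem~\ref{th:ggl}). If a barrier method handles the failed trial steps, the first term becomes $O(m^{3/2}\log\chi)$, and the total never exceeds the order of the interior point bound (Theorem~\ref{th:barrier}).

\item[3.] We show that, around any base point, the relative linearization error of a semialgebraic Lipschitz mapping is large only on a bounded number of short ranges of scales. The bounds do not depend on the base point (Theorem~\ref{th:uniform}). This strengthens the pointwise semismoothness theorem of Bolte, Daniilidis and Lewis \cite{BDL} for such mappings.
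\end{itemize}

Safeguarding a Newton step by a proximal step is not new; see \cite{Deng}. Our proof of Theorem~\ref{th:uniform} starts from the curve and chain rule argument by which Davis and Drusvyatskiy \cite{DD} reprove the result of \cite{BDL}. Charging slow iterations to finitely many scales is in the spirit of the analysis of linear programming by Vavasis and Ye \cite{VY}.

Section~\ref{sec:pre} collects preliminary facts. Section~\ref{sec:uniform} proves an error bound and the uniform semismoothness results. Section~\ref{sec:alg} describes the algorithm and proves the convergence theorems, and section~\ref{sec:end} concludes.

\medskip\noindent{\it Notation.}
\begin{itemize}
\item $\mathbb{Z}$ is the space of $K$-tuples of symmetric $p\times p$ matrices, regarded as block diagonal matrices of order $n:=Kp$. We write $S=(S^{(1)},\dots,S^{(K)})$.
\item $\|\cdot\|$ is the Euclidean or Frobenius norm, or the induced norm of a linear operator. The spectral norm of a matrix is $\|\cdot\|_2$.
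\item $\partial$ denotes the subdifferential of a convex function and the Clarke Jacobian of a Lipschitz mapping.
\item Constants in $O(\cdot)$ are absolute. Arithmetic is exact, and linear systems are solved exactly.
\end{itemize}

\section{Preliminaries}\label{sec:pre}

Write $\Prox_{\cP}(Y):=\arg\min_\Theta\{\cP(\Theta)+\frac12\|\Theta-Y\|^2\}$. Then $\Theta=\Prox_\cP(Y)$ if and only if $Y-\Theta\in\partial\cP(\Theta)$. Both $\Prox_\cP$ and $I-\Prox_\cP$ are nonexpansive gradients of convex functions. Hence every $\cW\in\partial\Prox_\cP(Y)$ satisfies
\begin{equation}\label{W}
\cW=\cW^*,\qquad 0\preceq\cW\preceq I.
\end{equation}

We assume that a starting pair $(\Theta_0,X_0)$ and a number $\beta\ge1$ are given with
\begin{equation}\label{start}
X_0\in\partial\cP(\Theta_0),\qquad \beta^{-1}I\preceq\Theta_0\preceq\beta I,\qquad\beta^{-1}I\preceq S+X_0\preceq\beta I,
\end{equation}
and we set
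$$\chi:=16n\beta^3,\qquad\kappa:=\chi^{16}.$$
By the optimality condition, such a pair exists whenever \eqref{model} has a solution.

For the GGL model the pair is explicit. Solvability requires all $S^{(k)}_{ii}>0$. Let $\xi\ge1$ be the largest of the numbers $\lambda_1,\lambda_2,S^{(k)}_{ii}$ and their reciprocals. Since $S\succeq0$, its entries are at most $\xi$ in absolute value, and \eqref{start} holds with
\begin{equation}\label{gglstart}
\Theta_0=I,\qquad X_0=\xi^{-2}(\operatorname{Diag}S-S),\qquad\beta=p\xi^3,\qquad\chi=16Kp^4\xi^9.
\end{equation}
We always use \eqref{gglstart} for the GGL model.

\subsection{The GGL proximal mapping and its surrogate Jacobian}

Let $T_1:\mathbb{R}^K\to\mathbb{R}^K$ be soft thresholding at level $\lambda_1$, and let $T_2(v):=\max\{0,1-\lambda_2/\|v\|\}v$, with $T_2(0)=0$. We recall the following from \cite[Section 2.1]{ZZST}. For the regularizer \eqref{ggl}, $\Prox_\cP$ fixes the diagonal entries and maps each off-diagonal group $y=Y_{[ij]}$ to $T_2(T_1(y))$. An element of the surrogate Jacobian $\widehat\partial\Prox_\cP(Y)$ is the identity on the diagonal entries. On the groups $[ij]$ and $[ji]$ it acts as $J\Lambda$, where $J\in\partial T_2(T_1(y))$ and $\Lambda\in\partial T_1(y)$. These operators also satisfy \eqref{W}.

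\subsection{Estimates for the log-determinant function}

For $A,B\succ0$ we have $B^{-1}-A^{-1}=A^{-1}(A-B)B^{-1}$, and therefore
\begin{equation}\label{mono}
\langle A-B,B^{-1}-A^{-1}\rangle\ge\frac{\|A-B\|^2}{\|A\|_2\|B\|_2},\qquad
\|B^{-1}-A^{-1}\|\le\|A^{-1}\|_2\|B^{-1}\|_2\|A-B\|.
\end{equation}

\begin{lemma}\label{lem:sol}
Problem \eqref{model} has a unique solution $\bT$, and $\bX:=\bT^{-1}-S\in\partial\cP(\bT)$. Moreover:
\begin{itemize}
\item[(a)] $8\chi^{-1}I\preceq\bT\preceq(\chi/8)I$.
\item[(b)] If $A\succ0$, $0\le\varepsilon\le1/\chi$ and $\langle A-\bT,\bT^{-1}-A^{-1}\rangle\le\varepsilon\|A-\bT\|$, then $\|A-\bT\|\le\chi^2\varepsilon$.
\end{itemize}
\end{lemma}
\begin{proof}
The objective is closed, strictly convex and finite at $\Theta_0$. By \eqref{start}, it is at least $-\log\det\Theta+\beta^{-1}\tr\Theta$ plus a constant, so its level sets are compact. This gives $\bT$, and the inclusion is the optimality condition. Monotonicity of $\partial\cP$ yields
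$$\langle\bT,S+X_0\rangle+\langle\bT^{-1},\Theta_0\rangle\le n+\langle\Theta_0,S+X_0\rangle\le2n\beta^2.$$
Thus $\tr\bT+\tr\bT^{-1}\le2n\beta^3=\chi/8$, which proves (a). For (b), put $u=\|A-\bT\|$. By \eqref{mono}, $u\le\varepsilon(\chi/8)(\chi/8+u)\le\chi^2\varepsilon/64+u/8$.
\end{proof}

\section{Error bound and uniform semismoothness}\label{sec:uniform}

We use Minty's parametrization of the graph of $\partial\cP$. To $Y\in\mathbb{Z}$ we attach
\begin{equation}\label{triple}
\Theta=\Prox_\cP(Y),\qquad X=Y-\Theta,\qquad\Omega=(S+X)^{-1},
\end{equation}
where $\Omega$ is used only on the set
$$\cD:=\{Y\mid\chi^{-1}I\preceq S+X\preceq\chi I\}.$$
The point $\bY:=\bT+\bX$ corresponds to $(\Omega,\Theta,X)=(\bT,\bT,\bX)$. Define the distance, the residual and the primal-dual error by
$$d(Y):=\|Y-\bY\|,\quad r(Y):=\|\Theta-\Omega\|,\quad e(Y):=\|\Omega-\bT\|+\|\Theta-\bT\|+\|X-\bX\|.$$
The next lemma is a routine consequence of strong monotonicity. It takes the place of \cite[Theorem 3.1]{ZZST} in our analysis.

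\begin{lemma}\label{lem:eb}
If $d(Y)\le1/\chi$, then $Y\in\cD$. On $\cD$ we have
$$\max\{d,r\}\le e\le\min\{\chi^2d,\chi^4r\}.$$
In particular, each of $d,r,e$ is at most $\kappa$ times each of the others.
\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{lem:sol}(a) and $\|X-\bX\|\le d$. The lower bound on $e$ is the triangle inequality. By monotonicity and \eqref{mono},
$$r\|X-\bX\|\ge\langle\Theta-\bT,X-\bX\rangle+\langle\bT-\Omega,X-\bX\rangle\ge8\chi^{-2}\|X-\bX\|^2,$$
and $\|\Omega-\bT\|\le(\chi^2/8)\|X-\bX\|$. Since $\|\Theta-\bT\|\le\min\{d,r+\|\Omega-\bT\|\}$, we get $e\le(2+\chi^2/8)d$ and $e\le(1+\chi^2/8+\chi^4/32)r$. Now use $\chi\ge16$.
\end{proof}

The progress of a Newton step will be governed by the linearization error
\begin{equation}\label{E}
E(Y,\cW):=\Prox_\cP(Y)-\Prox_\cP(\bY)-\cW[Y-\bY].
\end{equation}
As the example in the introduction shows, there is no radius, independent of $\bY$, below which $\|E\|/d$ is small. We bound instead the set of radii at which this ratio is large.

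\subsection{Semialgebraic mappings}

We use the following standard facts \cite{BCR,vdD}.
\begin{itemize}
\item[(S1)] Sets defined from semialgebraic sets by first order formulae are semialgebraic. A semialgebraic multifunction has a semialgebraic selection on its domain.
\item[(S2)] In a semialgebraic family of subsets of $\mathbb{R}$, the number of connected components is uniformly bounded. In a semialgebraic family of functions on $(0,\infty)$, each function is $C^1$ and monotone on the intervals left after removing a uniformly bounded number of points.
\item[(S3)] A semialgebraic function $\Gamma:(0,1/2]\to\mathbb{R}$ satisfies $\Gamma(\eta)\le\eta^{-c}$ for some $c$ and all small $\eta$.
\end{itemize}
We also use the chain rule of \cite[Theorem 5.8]{DDKL}, applied to each component. If $G$ is semialgebraic and Lipschitz and $y(\cdot)$ is a $C^1$ curve, then for almost every $s$,
\begin{equation}\label{chain}
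(G\circ y)'(s)=Jy'(s)\qquad\text{for all }J\in\partial G(y(s)).
\end{equation}

\begin{theorem}\label{th:uniform}
Let $G:\mathbb{R}^N\to\mathbb{R}^N$ be semialgebraic and nonexpansive. For $s>0$ define
$$\omega(\bar y,s):=\frac1s\max\big\{\|G(y)-G(\bar y)-J(y-\bar y)\|\ \big|\ \|y-\bar y\|=s,\ J\in\partial G(y)\big\}.$$
There is an integer $M\ge1$, depending only on $G$, such that the following hold for every $\bar y$.
\begin{itemize}
\item[(a)] $\int_0^\infty\omega(\bar y,s)\,ds/s\le M$.
\item[(b)] For every $\eta\in(0,1/2]$, the set $\{s>0\mid\omega(\bar y,s)\ge\eta\}$ is covered by $M$ intervals of the form $[a,\eta^{-M}a]$ with $a>0$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) The multifunction $\partial G$ is bounded and has a closed graph, so the maximum is attained. By (S1) and Carath\'eodory's theorem, $\partial G$ and $\omega$ are semialgebraic, and a maximizer $(y,J)$ can be chosen as a semialgebraic function of $(\bar y,s)$. Put
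$$u:=\frac{y-\bar y}{s},\qquad v:=\frac{G(y)-G(\bar y)}{s},$$
so that $\|u\|=1$, $\|v\|\le1$ and $\omega=\|v-Ju\|$.

By (S2) there is $N_0$, independent of $\bar y$, such that $(0,\infty)$ splits into finitely many points and at most $N_0$ open intervals on which all coordinates of $u$ and $v$ are $C^1$ and monotone in $s$. These coordinates lie in $[-1,1]$. Hence
$$\int_0^\infty(\|u'\|+\|v'\|)\,ds\le C:=4NN_0.$$
By \eqref{chain}, $(sv)'=J(su)'$ almost everywhere, that is, $v-Ju=s(Ju'-v')$. Since $\|J\|\le1$, we obtain $\omega/s\le\|u'\|+\|v'\|$ almost everywhere. So the integral in (a) is at most $C$.

(b) Denote the set in question by $B(\bar y,\eta)$. By (S2) it has at most $N_1$ components, with $N_1$ independent of $(\bar y,\eta)$. Let
$$\Gamma(\eta):=\sup\big(\{1\}\cup\{b/a\mid0<a\le b,\ [a,b]\subseteq B(\bar y,\eta)\text{ for some }\bar y\}\big).$$
Part (a) gives $\eta\log(b/a)\le C$ for each such interval, so $\Gamma(\eta)$ is finite. The function $\Gamma$ is semialgebraic by (S1), and it is nonincreasing. By (S3), after enlarging $c$, we have $\Gamma(\eta)\le\eta^{-c}$ on all of $(0,1/2]$. Each component of $B(\bar y,\eta)$ therefore lies in an interval $[a,\eta^{-c}a]$ with $a>0$. Take any integer $M\ge\max\{C,N_1,c\}$.
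\end{proof}

If $\cP$ has a semialgebraic epigraph, then $\Prox_\cP$ is semialgebraic by (S1), and the theorem applies to it.

\subsection{The GGL regularizer}

For \eqref{ggl} the bad scales can be listed. For each $i<j$, with $\bar y=\bY_{[ij]}$, call the $K+1$ numbers
$$\big||\bar y_k|-\lambda_1\big|\quad(k=1,\dots,K),\qquad\big|\|T_1(\bar y)\|-\lambda_2\big|$$
\emph{margins}. There are $m$ margins in all, and some may be zero. Let $\mu(d)$ be the largest margin not exceeding $d$, with $\mu(d)=0$ if there is none.

\begin{proposition}\label{prop:margin}
Let $\cP$ be the GGL regularizer. If $d=d(Y)\le1/\chi$ and $\cW\in\widehat\partial\Prox_\cP(Y)$, then
$$\|E(Y,\cW)\|\le4\lambda_2^{-1}d^2+2m\,\mu(d)\le\chi\max\{d^2,\mu(d)\}.$$
\end{proposition}
\begin{proof}
The diagonal entries of $E$ vanish. Fix $i\ne j$ and put $y=Y_{[ij]}$, $\bar y=\bY_{[ij]}$, $v=T_1(y)$ and $\bar v=T_1(\bar y)$. Then $E_{[ij]}=J\zeta_1+\zeta_2$, where $\|J\|\le1$ and
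$$\zeta_1=v-\bar v-\Lambda(y-\bar y),\qquad\zeta_2=T_2(v)-T_2(\bar v)-J(v-\bar v).$$
Note that $d\le\min\{\lambda_1,\lambda_2\}/2$.

The $k$-th entry of $\zeta_1$ is zero unless the closed segment from $y_k$ to $\bar y_k$ contains a point $c\in\{\pm\lambda_1\}$. In that case $|\bar y_k-c|$ is a margin not exceeding $d$. Also $v_k=\Lambda_{kk}(y_k-c)$ and $\bar v_k\in\{0,\bar y_k-c\}$. The entry equals $\Lambda_{kk}(\bar y_k-c)-\bar v_k$, so its absolute value is at most $\mu(d)$. Thus $\|\zeta_1\|\le K\mu(d)$.

If $\|v\|$ and $\|\bar v\|$ are both less than $\lambda_2$, then $\zeta_2=0$. Otherwise the segment from $v$ to $\bar v$ lies in $\{z\mid\|z\|\ge\lambda_2/2\}$. On this set $Q(z):=z-\lambda_2z/\|z\|$ satisfies
$$\|Q''(z)[h,h]\|\le2\lambda_2\|h\|^2/\|z\|^2\le8\|h\|^2/\lambda_2.$$
We can write $T_2(v)=\alpha Q(v)$, $J=\alpha Q'(v)$ and $T_2(\bar v)=\bar\alpha Q(\bar v)$. Here each of $\alpha,\bar\alpha\in[0,1]$ equals $0$ if its point lies strictly inside the ball of radius $\lambda_2$, and $1$ if it lies strictly outside. Then
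$$\zeta_2=\alpha\big(Q(v)-Q(\bar v)-Q'(v)(v-\bar v)\big)+(\alpha-\bar\alpha)Q(\bar v).$$
The first term has norm at most $4\|y-\bar y\|^2/\lambda_2$. If $\alpha\ne\bar\alpha$, then $\lambda_2$ lies between $\|v\|$ and $\|\bar v\|$, so $\|Q(\bar v)\|=|\|\bar v\|-\lambda_2|$ is a margin not exceeding $d$. Hence $\|E_{[ij]}\|\le4\|y-\bar y\|^2/\lambda_2+(K+1)\mu(d)$. Sum over $i\ne j$ and use $4\xi+2m\le\chi$.
\end{proof}

\section{A proximal point dual Newton algorithm with uniform rates}\label{sec:alg}

Let $Y\in\cD$ satisfy $0<r:=r(Y)\le\chi$, and let $(\Omega,\Theta,X)$ be given by \eqref{triple}. We abbreviate $d=d(Y)$ and $e=e(Y)$. The PPA subproblem with center $(\Omega,\Theta)$ and penalty $\sigma>0$ is
\begin{equation}\label{sub}
\min_{\Omega',\Theta'}\Big\{f(\Omega')+\cP(\Theta')+\frac1{2\sigma}\|(\Omega',\Theta')-(\Omega,\Theta)\|^2\ \Big|\ \Omega'=\Theta'\Big\}.
\end{equation}

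\subsection{Dual Newton steps for the PPA subproblems}

As in \cite[Section 4.1]{ZZST}, the dual objective $\Upsilon$ of \eqref{sub} is concave, with the $2\sigma$-Lipschitz gradient
$$\nabla\Upsilon(Z)=\Omega_\sigma(Z)-\Prox_{\sigma\cP}(\Theta+\sigma Z),\qquad\Omega_\sigma(Z):=\Prox_{\sigma f}(\Omega-\sigma Z).$$
The matrix $\Omega_\sigma(Z)\succ0$ is characterized by
\begin{equation}\label{Om}
\Omega_\sigma(Z)^{-1}=S+Z+\sigma^{-1}(\Omega_\sigma(Z)-\Omega).
\end{equation}
Its derivative is $-(\sigma^{-1}I+\cH_Z^{-1})^{-1}$, where $\cH_Z[D]:=\Omega_\sigma(Z)D\,\Omega_\sigma(Z)$. The dual Newton system at $Z$ is therefore
\begin{equation}\label{newton}
\big((\sigma^{-1}I+\cH_Z^{-1})^{-1}+\sigma\cW_\sigma\big)[D]=\nabla\Upsilon(Z),
\end{equation}
where $\cW_\sigma$ is a Clarke or surrogate Jacobian of $\Prox_{\sigma\cP}$ at $\Theta+\sigma Z$. A dual point $Z$ produces the candidate
$$Y_\sigma(Z):=\Omega_\sigma(Z)+Z.$$
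Our choice of center ensures that $\Omega_\sigma(X)=\Omega$ and $\nabla\Upsilon(X)=\Omega-\Theta$ for every $\sigma$.

The \emph{trial step} at $Y$ is defined as follows. Choose a Jacobian $\cW$ of $\Prox_\cP$ at $Y$, solve \eqref{newton} with
\begin{equation}\label{trial}
\sigma=1/r,\qquad Z=X,\qquad\cW_\sigma=\cW\big(\cW+\sigma(I-\cW)\big)^{-1},
\end{equation}
and set $\widehat Y:=Y_\sigma(X+D)$. The formula for $\cW_\sigma$ comes from differentiating the identity $\Prox_{\sigma\cP}(\Theta+\sigma X)=\Theta$ with respect to $Y$. The next result uses only \eqref{W}.

\begin{proposition}\label{prop:trial}
If $d\le1/\kappa$, then $\widehat Y\in\cD$ and $d(\widehat Y)\le\chi^{15}q$, where $q:=\max\{\|E(Y,\cW)\|,d^2\}$.
\end{proposition}
\begin{proof}
We have $r\le\chi^2d\le1$ and $q\le2d$. Write $\cH=\cH_X$ and $\cH_r=(rI+\cH^{-1})^{-1}$. Since $Y\in\cD$,
$$\chi^{-2}I\preceq\cH\preceq\chi^2I,\qquad(2\chi^2)^{-1}I\preceq\cH_r\preceq\cH,\qquad\|\cH-\cH_r\|\le\chi^4r.$$
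Put $D':=\sigma\cW_\sigma[D]=\Omega-\Theta-\cH_r[D]$. Then $\|D\|\le2\chi^2r$ and $\|D'\|\le3\chi^4r$. By \eqref{trial}, $(I-\cW)[D']-\cW[D]=-r\cW[D']$.

Let $\Delta=X-\bX$, $A=\Theta+D'-\bT$ and $B=\Delta+D$. Since $\bT-\Omega=\Omega\Delta\bT=\bT\Delta\Omega$, we obtain
\begin{align*}
(I-\cW)[A]-\cW[B]&=E(Y,\cW)-r\cW[D']=:E_1,\\
A+\cH[B]&=-\Omega\Delta\bT\Delta\Omega+(\cH-\cH_r)[D]=:E_2.
\end{align*}
Here $\|E_1\|\le q+3\chi^4r^2\le4\chi^8q$ and $\|E_2\|\le\chi^3d^2+2\chi^6r^2\le3\chi^{10}q$.

The first equation says that $A-E_1=\cW[A+B]$ and $B+E_1=(I-\cW)[A+B]$. By \eqref{W}, $\langle A-E_1,B+E_1\rangle\ge0$. The second equation can be written as
$$(A-E_1)+\cH[B+E_1]=E_2+(\cH-I)[E_1].$$
Taking the inner product with $B+E_1$ gives $\|B+E_1\|\le\chi^2\|E_2\|+\chi^4\|E_1\|$. Hence $\|B\|\le8\chi^{12}q$.

Finally, let $\widehat\Omega=\Omega_\sigma(X+D)$. By \eqref{Om},
$$\bT^{-1}-\widehat\Omega^{-1}=-B+r(\Omega-\bT)-r(\widehat\Omega-\bT).$$
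So Lemma~\ref{lem:sol}(b) applies with $\varepsilon=\|B\|+re\le9\chi^{12}q\le1/\chi$. We conclude that
$$d(\widehat Y)\le\|\widehat\Omega-\bT\|+\|B\|\le9\chi^{14}q+8\chi^{12}q\le\chi^{15}q.$$
This bound is at most $2/\chi$, so Lemma~\ref{lem:sol}(a) shows that $\widehat Y\in\cD$.
\end{proof}

\subsection{A stopping test with scale-free cost}

We accept a candidate $Y'$ if it passes the computable test
\begin{equation}\tag{T}
Y'\in\cD\qquad\text{and}\qquad r(Y')\le\kappa^{-4}r.
\end{equation}
By Lemma~\ref{lem:eb} and $r\le\chi$, the test is passed whenever
\begin{equation}\label{suff}
d(Y')\le\kappa^{-5}r.
\end{equation}
If the trial point fails, we run the dual Newton method of \cite{ZZST} with a fixed penalty.

\medskip\noindent{\bf Algorithm 1} (dual semismooth Newton method). Set $\sigma=\kappa^6$ and $Z=X$. Repeat the following steps until $Y_\sigma(Z)$ passes (T), and return that point.
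\begin{description}
\item[\sf Step 1.] Solve \eqref{newton} for $D$.
\item[\sf Step 2.] Replace $Z$ by $Z+\alpha D$, where $\alpha$ is the largest of $1,\frac12,\frac14,\dots$ such that
$$\Upsilon(Z+\alpha D)\ge\Upsilon(Z)+\tfrac\alpha4\langle\nabla\Upsilon(Z),D\rangle.$$
\end{description}

The point of the next bound is that it does not grow as $r\to0$.

\begin{proposition}\label{prop:inner}
Algorithm~1 stops after $\chi^{O(1)}$ Newton systems.
\end{proposition}
\begin{proof}
Let $(\Theta^*,\Theta^*)$ solve \eqref{sub}. Its optimality condition is
$$(\Theta^*)^{-1}-S+\sigma^{-1}(\Omega+\Theta-2\Theta^*)\in\partial\cP(\Theta^*).$$
Hence $Z^*:=(\Theta^*)^{-1}-S-\sigma^{-1}(\Theta^*-\Omega)$ satisfies $\Omega_\sigma(Z^*)=\Theta^*$ and $\nabla\Upsilon(Z^*)=0$. Put $u=\|\Theta^*-\bT\|$. By monotonicity,
$$\langle\Theta^*-\bT,\bT^{-1}-(\Theta^*)^{-1}\rangle\le\sigma^{-1}\langle\Theta^*-\bT,\Omega+\Theta-2\bT\rangle\le eu/\sigma.$$
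Since $e\le\chi^4r\le\chi^5$, Lemma~\ref{lem:sol} gives $u\le\chi^2e/\sigma\le1/\chi$ and $\Theta^*\succeq7\chi^{-1}I$. By \eqref{mono},
$$u+\|Z^*-\bX\|\le u+\chi^2u/56+(u+e)/\sigma\le\chi^4e/\sigma\le\kappa^{-5}r/2.$$
The mapping $Y_\sigma$ is $(1+\sigma)$-Lipschitz. Thus $Y_\sigma(Z)$ satisfies \eqref{suff} once $\|Z-Z^*\|\le\kappa^{-12}r$.

Define the gap $\delta(Z):=\Upsilon(Z^*)-\Upsilon(Z)$. We have $\|X-Z^*\|\le2e\le2\chi^4r$, so concavity gives $\delta(X)\le2\chi^4r^2$. By \eqref{Om} and $\|\Omega_\sigma(Z)-\Omega\|\le\sigma\|Z-X\|$,
$$\|\Omega_\sigma(Z)^{-1}\|_2\le\chi+2\|Z-X\|.$$
On the ball of radius $s$ about $X$, the function $\Upsilon$ is therefore strongly concave with modulus $\gamma(s):=(1+(\chi+2s)^2)^{-1}$, and the operator in \eqref{newton} lies between $\gamma(s)I$ and $2\sigma I$.

Apply this on the unit ball about $Z^*$, and use concavity along rays. It follows that the level set $\{Z\mid\delta(Z)\le\delta(X)\}$ lies within distance
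$$\max\{1,2\delta(X)/\gamma(2\chi^5+1)\}\le\chi^{O(1)}$$
of $Z^*$. A single modulus $\gamma\in(0,1)$ with $1/\gamma\le\chi^{O(1)}$ is thus valid on this level set, which contains all iterates.

Every $\alpha\le\gamma/(2\sigma)$ satisfies the inequality in Step~2, so the chosen step is at least $\gamma/(4\sigma)$. Also
$$\langle\nabla\Upsilon(Z),D\rangle\ge\|\nabla\Upsilon(Z)\|^2/(2\sigma)\ge\gamma\delta(Z)/\sigma.$$
After $j$ iterations we consequently have
$$\|Z-Z^*\|^2\le\frac{2\delta(Z)}\gamma\le\frac{4\chi^4}{\gamma}\Big(1-\frac{\gamma^2}{16\sigma^2}\Big)^jr^2.$$
This is at most $\kappa^{-24}r^2$ for some $j\le\chi^{O(1)}$.
\end{proof}

\subsection{Uniform convergence rates}

\noindent{\bf Algorithm 2} (PPDNA with trial steps). Set $Y_0=\Theta_0+X_0$. For $t=0,1,\dots$, perform the following steps with $Y=Y_t$.
\begin{description}
\item[\sf Step 1.] Compute $(\Omega_t,\Theta_t,X_t)$ by \eqref{triple}. Stop if $r(Y_t)=0$.
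\item[\sf Step 2.] Compute the trial point $\widehat Y_t$ with a Jacobian $\cW_t$. If it passes (T), set $Y_{t+1}=\widehat Y_t$.
\item[\sf Step 3.] Otherwise let $Y_{t+1}$ be the output of Algorithm~1.
\end{description}

Write $d_t,r_t,e_t$ for the values of $d,r,e$ at $Y_t$. If the algorithm stops, it has found the solution, and we extend the sequence by repeating $\bY$. The proofs below concern indices with $r_t>0$.

We have $Y_0\in\cD$ and $r_0\le2\sqrt n\beta\le\chi$. So the algorithm is well defined, and (T) and Lemma~\ref{lem:eb} give
\begin{equation}\label{lin}
r_t\le\kappa^{1-4t},\qquad e_t\le\kappa^{2-4t},\qquad e_{t+1}\le\kappa^{-3}e_t,\qquad d_{t'}\le e_{t'}\le\kappa r_t\quad(t'\ge t).
\end{equation}
For $t\ge1$, Proposition~\ref{prop:trial} applies and $\widehat Y_t\in\cD$. If $\widehat Y_t$ is rejected, then $r_{t+1}\le\kappa^{-4}r_t<r(\widehat Y_t)$. Hence, whichever step supplies $Y_{t+1}$,
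\begin{equation}\label{key}
r_{t+1}\le r(\widehat Y_t)\le\kappa\chi^{15}\max\{\|E(Y_t,\cW_t)\|,d_t^2\}\qquad(t\ge1).
\end{equation}

\begin{theorem}\label{th:general}
Let $\cP$ be proper, closed, convex and semialgebraic. There is an integer $L\ge1$, depending only on $\cP$, with the following property. For every $S$, every start satisfying \eqref{start}, and all choices $\cW_t\in\partial\Prox_\cP(Y_t)$, Algorithm~2 satisfies:
\begin{itemize}
\item[(a)] Step~3 is executed at most $L+1$ times.
\item[(b)] For each integer $j\ge1$, $e_{t+1}\le2^{-2^j}e_t$ holds for all but at most $jL$ indices $t\ge1$.
\item[(c)] $e_t\le2^{-2^{\lfloor(t-2)/L\rfloor}}$ for all $t\ge2$.
\item[(d)] For $\epsilon\in(0,1/4]$, an iterate with $e_t\le\epsilon$ is reached after at most $L\big(\chi^{O(1)}+\log_2\log_2(1/\epsilon)\big)$ Newton systems.
\end{itemize}
\end{theorem}
\begin{proof}
Apply Theorem~\ref{th:uniform} to $G=\Prox_\cP$, and set $L:=(M+1)(4M+1)$. For $t\ge1$ put $\eta_t:=\max\{\omega(\bY,d_t),d_t\}>0$. By \eqref{key},
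\begin{equation}\label{eta}
r_{t+1}\le r(\widehat Y_t)\le\kappa^2\eta_td_t\le\kappa^3\eta_tr_t.
\end{equation}
Let $\tau_j:=\kappa^{-2^{j+2}}$ for $j\ge0$. Say that $t$ has class $0$ if $\eta_t>\tau_1$, and class $j\ge1$ if $\tau_{j+1}<\eta_t\le\tau_j$. We claim that if $t$ has class $j$, then
\begin{equation}\label{jump}
d_{t'}\le e_{t'}\le\kappa r_{t+1}\le\tau_j^{1/2}d_t=\tau_{j+1}^{1/4}d_t\qquad\text{for all }t'>t.
\end{equation}
For $j=0$, (T) gives $\kappa r_{t+1}\le\kappa^{-3}r_t\le\kappa^{-2}d_t$. For $j\ge1$, \eqref{eta} gives $\kappa r_{t+1}\le\kappa^3\tau_jd_t$, and $\kappa^3\tau_j^{1/2}\le1$. This proves the claim.

If $t$ has class $j$, then $\omega(\bY,d_t)\ge\tau_{j+1}$ or $d_t\in[\tau_{j+1},1]$. By Theorem~\ref{th:uniform}(b), all these $d_t$ lie in $M+1$ intervals of the form $[a,\tau_{j+1}^{-M}a]$. By \eqref{jump}, each interval contains $d_t$ for at most $4M+1$ indices of class $j$. So every class has at most $L$ members.

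If $t$ has positive class, then $\eta_t\le\kappa^{-8}$, and $\widehat Y_t$ passes (T) by \eqref{eta}. Only $t=0$ and the indices of class $0$ remain, which proves (a). At most $jL$ indices have class below $j$. For all the others, \eqref{jump} gives $e_{t+1}\le\tau_j^{1/2}e_t\le2^{-2^j}e_t$, which proves (b).

The errors are nonincreasing and $e_1\le1/2$. One of the indices $1,\dots,jL+1$ satisfies the inequality in (b), so $e_{jL+2}\le2^{-2^j}$. This also holds for $j=0$, and (c) follows. Part (d) follows from (a), (c) and Proposition~\ref{prop:inner}.
\end{proof}

For the GGL model the factor $1/L$ in the exponent can be replaced by an explicit additive delay.

\begin{theorem}\label{th:ggl}
Let $\cP$ be the GGL regularizer and $m=(K+1)p(p-1)/2$. For all $\lambda_1,\lambda_2>0$, all $S\succeq0$ with positive diagonal, and all choices $\cW_t\in\widehat\partial\Prox_\cP(Y_t)$, Algorithm~2 started from \eqref{gglstart} satisfies:
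\begin{itemize}
\item[(a)] Step~3 is executed at most $2m+3$ times.
\item[(b)] $e_{t+1}\le\kappa^3e_t^2$ holds for all but at most $2m$ indices $t\ge1$.
\item[(c)] $e_t\le2^{-2^{t-2m}}$ for all $t\ge1$.
\item[(d)] For $\epsilon\in(0,1/4]$, an iterate with $e_t\le\epsilon$ is reached after at most $\chi^{O(1)}+\log_2\log_2(1/\epsilon)$ Newton systems.
\end{itemize}
\end{theorem}
\begin{proof}
By \eqref{key} and Proposition~\ref{prop:margin},
$$r_{t+1}\le r(\widehat Y_t)\le\kappa^2\max\{d_t^2,\mu(d_t)\}\qquad(t\ge1).$$
Call $t\ge1$ exceptional if $\mu(d_t)>d_t^2$, and charge it to the margin $\mu(d_t)$. For such $t$ and all $t'\ge t+2$,
$$\mu(d_{t'})\le d_{t'}\le\kappa r_{t+2}\le\kappa^{-3}r_{t+1}\le\mu(d_t)/\kappa.$$
Each margin is therefore charged at most twice, and there are at most $2m$ exceptional indices.

If $t\ge1$ is not exceptional, then $e_{t+1}\le\kappa r_{t+1}\le\kappa^3e_t^2$, which proves (b). In this case we also have $r(\widehat Y_t)\le\kappa^4r_t^2$. For $t\ge3$, \eqref{lin} gives $r_t\le\kappa^{-11}$, so $\widehat Y_t$ passes (T). This proves (a).

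The sequence $\kappa^3e_t$ is nonincreasing, and it is at most $\kappa^{-3}\le2^{-4}$ at $t=2$. At a nonexceptional index, its next term is at most the square of the current one. At least $t-2-2m$ of the indices $2,\dots,t-1$ are nonexceptional. Hence $e_t\le2^{-4\cdot2^{t-2-2m}}$ for $t\ge2$. Together with $e_1\le1/2$, this proves (c). Part (d) follows from (a), (c), Proposition~\ref{prop:inner} and $m\le\chi$.
\end{proof}

\subsection{Extensions}

\paragraph{Other regularizers.}
Suppose that $\cP(\Theta)=\lambda_1\sum_{i\ne j}\|\Theta_{[ij]}\|_1+\mathcal{Q}(\Theta)$, where $\mathcal{Q}\ge0$ is closed, convex and semialgebraic, and $\mathcal{Q}(I)=0$. Then $0\in\partial\mathcal{Q}(I)$, so the explicit start \eqref{gglstart} remains valid and Theorem~\ref{th:general} applies. This includes the pairwise and sequential fused regularizers discussed in \cite[Section 4.4]{ZZST}. It also includes the Laplacian penalty $\mathcal{Q}(\Theta)=\lambda_2\sum_{k\ge2}\|\Theta^{(k)}-\Theta^{(k-1)}\|^2$, which the homogeneity assumption excludes there. In each case the algorithm needs the proximal mapping of the whole sum. One value of $L$ serves for all weights $(\lambda_1,\lambda_2)$, because they can be carried as further parameters alongside $\bar y$ in the proof of Theorem~\ref{th:uniform}.

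\paragraph{A barrier method in Step 3.}
Parts (a)--(c) of both theorems use only that the output of Step~3 passes (T). For the GGL model, a barrier method reaches such a point with a much better worst-case bound. We need two published results.
\begin{itemize}
\item[(B1)] \cite[Theorem 2.4.1]{Ren01} Let $\mathcal{G}$ be a bounded open convex set with a $\vartheta$-self-concordant barrier. Suppose that $x'\in\mathcal{G}$ and $\alpha\in(0,1]$ satisfy $x'-\alpha(x-x')\in\mathcal{G}$ for all $x\in\mathcal{G}$. For a linear function $\ell$ and $\varepsilon\in(0,1/2)$, the barrier method started at $x'$ finds $x\in\mathcal{G}$ with $\ell(x)-\inf_{\mathcal{G}}\ell\le\varepsilon(\sup_{\mathcal{G}}\ell-\inf_{\mathcal{G}}\ell)$ after $O(\sqrt\vartheta\log(\vartheta/(\alpha\varepsilon)))$ Newton systems.
\item[(B2)] \cite[Section 6.4]{CKV} For matrices of order $n$, the function $-\log(z+\log\det A)-\log\det A$ is a self-concordant barrier with parameter at most $n+2$ on $\{(A,z)\mid A\succ0,\ z>-\log\det A\}$.
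\end{itemize}
The work lies in constructing a starting point whose constant $\alpha$ does not deteriorate as $r\to0$.

\begin{proposition}\label{prop:barrier}
For the GGL model, given $Y\in\cD$ with $0<r\le\chi$, a point passing (T) can be found with $O(\sqrt m\log\chi)$ Newton systems of order $O(m)$.
\end{proposition}
\begin{proof}
{\it The domain.} Let $w$ consist of one pair $(u,v)\in\mathbb{R}^K\times\mathbb{R}^K$ for each $i<j$. Let $\mathcal{A}w\in\mathbb{Z}$ have zero diagonal and groups $\lambda_1u+\lambda_2v$. Call the $m$ concave quadratic functions $1-u_k^2$ and $1-\|v\|^2$ the slacks of $w$. The set $\mathcal{C}=\partial\cP(0)$ is the image under $\mathcal{A}$ of the points with nonnegative slacks. Since $\cP$ is the support function of $\mathcal{C}$, we have $X,\bX\in\mathcal{C}$, with normal vectors $\Theta$ and $\bT$, respectively.

Put $g(B):=\log\det(S+X)-\log\det(S+X+B)$ and $\nu(B):=-\langle\Theta,B\rangle$. Define
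$$\mathcal{G}:=\{(w,z)\mid\text{all slacks are positive},\ S+\mathcal{A}w\succ0,\ g(\mathcal{A}w-X)<z<3r^2\}.$$
Adding the logarithmic barriers of the slacks and of $3r^2-z$ to (B2) gives a barrier for $\mathcal{G}$ with $\vartheta\le m+n+3=O(m)$.

A positive definite element of $\mathbb{Z}$ with the same diagonal as $S$ has spectral norm at most $p\xi\le\chi/8$. Since $\nabla g(0)=-\Omega$, Taylor's theorem gives, for $B$ with zero diagonal,
\begin{align}
g(B)&\ge\nu(B)-r\|B\|+32\chi^{-2}\|B\|^2&&\text{if }S+X+B\succ0,\label{low}\\
g(B)&\le\nu(B)+r\|B\|+2\chi^2\|B\|^2&&\text{if }\|B\|\le1/(2\chi).\label{up}
\end{align}
Let $(w,z)\in\mathcal{G}$ and $B=\mathcal{A}w-X$. The set $\mathcal{C}$ is a product over the groups, so each group contributes a nonnegative term to $\nu(B)$. From \eqref{low} and $r\|B\|\le16\chi^{-2}\|B\|^2+\chi^2r^2/64$ we get
$$\nu(B)+16\chi^{-2}\|B\|^2<z+\chi^2r^2/64\le\chi^2r^2/32.$$
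In particular,
\begin{equation}\label{size}
\|B\|\le\chi^2r,\qquad0\le\nu(B)\le\chi^2r^2,\qquad|z|\le\chi^2r^2.
\end{equation}

{\it The starting point.} Fix $i<j$, and write $y=Y_{[ij]}$ and $\theta=\Theta_{[ij]}$. Set $u^0=(y-T_1(y))/\lambda_1$ and $v^0=(T_1(y)-\theta)/\lambda_2$. Then
$$X_{[ij]}=\lambda_1u^0+\lambda_2v^0,\quad|u_k^0|\le1,\quad\|v^0\|\le1,\quad\theta=\|\theta\|v^0,\quad u_k^0v_k^0=|v_k^0|.$$
Define
$$h=\frac r{\chi^3},\qquad\delta=\frac{h^2}{h+\|\theta\|},\qquad s=1-\|v^0\|^2+\delta,\qquad\eta_k=\frac{s}{\chi(|v_k^0|+\sqrt s)}.$$
Note that $\delta\le h<1$ and $\eta_k<1$. Let $w'$ have the components
$$u'_k=(1-\eta_k)u_k^0,\qquad v'_k=(1-\delta)v_k^0+(\lambda_1/\lambda_2)\eta_ku_k^0.$$
Since $\lambda_1/\lambda_2\le\chi/(16K)$, expanding the square gives $\|v'\|^2\le(1-\delta)\|v^0\|^2+s/4$. Also $1-(1-\delta)\|v^0\|^2\ge\max\{\delta,1-\|v^0\|^2\}\ge s/2$. Therefore
\begin{equation}\label{slack}
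1-\|v'\|^2\ge s/4,\qquad1-(u'_k)^2\ge\max\{\eta_k,1-|u_k^0|\}.
\end{equation}
The groups of $B':=\mathcal{A}w'-X$ are $-\delta\lambda_2v^0$, so
\begin{equation}\label{Bprime}
\|B'\|\le p\xi h\le r/(8\chi^2),\qquad0\le\nu(B')\le p^2\xi h^2\le r^2/\chi^5.
\end{equation}
By \eqref{up}, $g(B')<r^2$. Hence $(w',2r^2)\in\mathcal{G}$.

{\it Comparison of slacks.} Let $(w,z)\in\mathcal{G}$ and $B=\mathcal{A}w-X$. In the fixed group put $b=B_{[ij]}$ and $\pi=-\langle v^0,b\rangle$. By \eqref{size}, $\pi\le\|b\|\le\chi^5h$ and $\|\theta\|\pi\le\chi^8h^2$. Thus $\pi\le2\chi^8\delta$. On the other hand,
$$\pi=\lambda_1\sum_k(|v_k^0|-v_k^0u_k)+\frac{\lambda_2}2\big(\|v^0\|^2-\|v\|^2+\|v-v^0\|^2\big).$$
Adding $\frac{\lambda_2}2(1-\|v^0\|^2)$ gives
$$\lambda_1\sum_k|v_k^0|(1-|u_k|)+\frac{\lambda_2}2(1-\|v\|^2)+\frac{\lambda_2}2\|v-v^0\|^2\le2\chi^8s.$$
So each of $|v_k^0|(1-|u_k|)$, $1-\|v\|^2$ and $\|v-v^0\|^2$ is at most $\chi^{10}s$.

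Next, $h+\|\theta\|\le h+\sqrt n\chi+r\le\chi^2$, and so $h\le\chi\sqrt s$. From $\lambda_1(u-u^0)=b-\lambda_2(v-v^0)$ we get $|u_k-u_k^0|\le\chi^7\sqrt s$. If $|v_k^0|\ge\sqrt s$, then $1-|u_k|\le\chi^{10}s/|v_k^0|\le2\chi^{11}\eta_k$. Otherwise $\sqrt s\le2\chi\eta_k$, and $1-|u_k|\le1-|u_k^0|+2\chi^8\eta_k$. By \eqref{slack} and $1-u_k^2\le2(1-|u_k|)$, every slack of $w$ is at most $\chi^{12}$ times the same slack of $w'$.

{\it Symmetry.} Let $\alpha=\chi^{-13}$ and $(w'',z'')=(1+\alpha)(w',2r^2)-\alpha(w,z)$. We show that this point lies in $\mathcal{G}$.

Along $w'+\tau(w-w')$, a slack has the form $c_0+c_1\tau-c_2\tau^2$ with $c_0>0$ and $c_2\ge0$. Positivity at $\tau=1$ gives $c_2\le c_0+c_1$. The comparison of slacks at the midpoint gives $4c_0+2c_1-c_2\le4\chi^{12}c_0$. Hence $c_1,c_2\le4\chi^{12}c_0$, and the slack at $\tau=-\alpha$ is at least $c_0(1-8/\chi)>0$.

By \eqref{size} and \eqref{Bprime}, the matrix $B''=(1+\alpha)B'-\alpha B$ satisfies $\|B''\|\le r/(2\chi^2)$ and $\nu(B'')\le2r^2/\chi^5$. So $S+X+B''\succ0$, and \eqref{up} gives $g(B'')<r^2$. Finally, $|z''-2r^2|\le\alpha(\chi^2+2)r^2<r^2$. Thus $(w'',z'')\in\mathcal{G}$.

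{\it Conclusion.} Apply (B1) with $\ell=z$ and $\varepsilon=\kappa^{-12}$. This takes $O(\sqrt m\log\chi)$ Newton systems. Let $\widetilde X=\mathcal{A}w$ for the output $(w,z)$. The point $\bX$ minimizes $g(\,\cdot-X)$ over $\mathcal{C}$, and it is a limit of points $\mathcal{A}w$ with positive slacks. Hence $\inf_{\mathcal{G}}z=g(\bX-X)$. Strong convexity and \eqref{size} give
$$32\chi^{-2}\|\widetilde X-\bX\|^2\le2\kappa^{-12}\chi^2r^2.$$
By \eqref{mono} and Lemma~\ref{lem:sol}(a), the point $Y'=\widetilde X+(S+\widetilde X)^{-1}$ has $d(Y')\le\chi^4\kappa^{-6}r$. It therefore satisfies \eqref{suff}.
\end{proof}

\begin{theorem}\label{th:barrier}
For the GGL model, let Step~3 of Algorithm~2 use the method of Proposition~\ref{prop:barrier}. Then Theorem~\ref{th:ggl}(a)--(c) remain valid. For $\epsilon\in(0,1/4]$, an iterate with $e_t\le\epsilon$ is reached after at most
$$\min\Big\{O(m^{3/2}\log\chi)+\log_2\log_2(1/\epsilon),\ \ O\big(\sqrt m\log(\chi/\epsilon)\big)\Big\}$$
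Newton systems.
\end{theorem}
\begin{proof}
The proofs of Theorem~\ref{th:ggl}(a)--(c) are unchanged. The first bound follows from (a), (c) and Proposition~\ref{prop:barrier}. For the second, \eqref{lin} shows that $O(1+\log(1/\epsilon)/\log\chi)$ iterations suffice, and each uses $O(\sqrt m\log\chi)$ systems.
\end{proof}

\section{Concluding remarks}\label{sec:end}

We have replaced the asymptotic superlinear rate of \cite{ZZST} by a doubly exponential rate that is uniform in the data, counts the inner Newton steps, and holds for all closed convex semialgebraic regularizers. Near degeneracy can spoil a Newton step arbitrarily close to the solution, but it can do so only a bounded number of times.

The results concern the modified algorithm. We make no such claim for the original PPDNA with increasing penalties and duality gap stopping criteria. The powers of $\chi$ were chosen to keep the proofs short and are not recommendations for computation, and we report no numerical experiments. For general semialgebraic regularizers we have not estimated $L$. It also remains open whether the delay $2m$ for the GGL model is of the best possible order.

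\begin{thebibliography}{99}\small
\bibitem{ADS} A. Alphonse, P. Dvurechensky and C. Sirotenko, Skip the Hessian, keep the rates: globalized semismooth Newton with lazy Hessian updates, arXiv:2602.08069.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\bibitem{BDL} J. Bolte, A. Daniilidis and A. Lewis, Tame functions are semismooth, \emph{Math. Program.} 117 (2009), 5--19.
\bibitem{CKV} C. Coey, L. Kapelevich and J. P. Vielma, Conic optimization with spectral functions on Euclidean Jordan algebras, arXiv:2103.04104.
\bibitem{DWW} P. Danaher, P. Wang and D. M. Witten, The joint graphical lasso for inverse covariance estimation across multiple classes, \emph{J. R. Stat. Soc. Ser. B} 76 (2014), 373--397.
\bibitem{DD} D. Davis and D. Drusvyatskiy, Conservative and semismooth derivatives are equivalent for semialgebraic maps, arXiv:2102.08484.
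\bibitem{DDKL} D. Davis, D. Drusvyatskiy, S. Kakade and J. D. Lee, Stochastic subgradient method converges on tame functions, \emph{Found. Comput. Math.} 20 (2020), 119--154.
\bibitem{Deng} K. Deng, A semismooth Newton method for the proximal point equation in composite convex optimization, arXiv:2612.44569.
\bibitem{DILY} M. D\'iaz, P. Izquierdo Lehmann, H. Lu and J. Yang, Active set identification and rapid convergence for degenerate primal-dual problems, arXiv:2602.10436.
\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.
\bibitem{FQ} M. Fukushima and L. Qi, A globally and superlinearly convergent algorithm for nonsmooth convex minimization, \emph{SIAM J. Optim.} 6 (1996), 1106--1120.
\bibitem{LW} C.-p. Lee and S. J. Wright, Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions, arXiv:2602.10470.
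\bibitem{QS} L. Qi and J. Sun, A nonsmooth version of Newton's method, \emph{Math. Program.} 58 (1993), 353--367.
\bibitem{Ren92} J. Renegar, On the computational complexity of approximating solutions for real algebraic formulae, \emph{SIAM J. Comput.} 21 (1992), 1008--1025.
\bibitem{Ren01} J. Renegar, \emph{A Mathematical View of Interior-Point Methods in Convex Optimization}, SIAM, 2001.
\bibitem{Roc} R. T. Rockafellar, Monotone operators and the proximal point algorithm, \emph{SIAM J. Control Optim.} 14 (1976), 877--898.
\bibitem{TKC} Q. Tran-Dinh, A. Kyrillidis and V. Cevher, Composite self-concordant minimization, \emph{J. Mach. Learn. Res.} 16 (2015), 371--416.
\bibitem{VY} S. A. Vavasis and Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, \emph{Math. Program.} 74 (1996), 79--120.
\bibitem{ZZST} Y. Zhang, N. Zhang, D. Sun and K.-C. Toh, A proximal point dual Newton algorithm for solving group graphical Lasso problems, \emph{SIAM J. Optim.} 30 (2020), 2197--2220; arXiv:1906.04647.
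\end{thebibliography}

\end{document}
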